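# A SHORT PROOF OF STRONG CONVERGENCE OF BLOCK-ITERATIVE SCHEMES FOR THE SPLIT FEASIBILITY PROBLEM WITH MULTIPLE OUTPUT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nguyen Thi Quynh Anh recently introduced block-iterative schemes for a consistent split feasibility problem with multiple output sets, given by finitely many demiclosed strongly quasi-nonexpansive operators on Hilbert spaces. The main theorem of that work states that their infinite runs converge in norm to the solution selected by a strongly monotone, Lipschitz continuous operator. We give a short, self-contained proof under the same assumptions. It rests on one inequality, valid on the whole space, which turns the iteration into a linear recursion for the squared error. The proof needs no preliminary bound on the iterates, no lemma on real sequences and no division into cases.

## 1 Introduction

All Hilbert spaces below are real. We write $\langle\cdot,\cdot\rangle$ for the inner product, $\|\cdot\|$ for the norm, $I$ for the identity and $\mathrm{Fix}(T)$ for the set of fixed points of an operator $T$.

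*Keywords:* quasi-nonexpansive operator, Landweber-type operator, block-iterative scheme, Ehrling-type inequality.
*2010 AMS Mathematics Subject Classification:* 47H09, 47H10, 47J25.

Let $\mathcal N=\{1,\dots,r\}$ and $\mathcal M=\{1,\dots,q\}$. The split feasibility problem with multiple output sets asks for a point of

$$\Gamma=\{p\in\mathcal H_0:\ p\in\mathrm{Fix}(U_i)\ \ \forall i\in\mathcal N,\quad A_jp\in\mathrm{Fix}(V_j)\ \ \forall j\in\mathcal M\}.\tag{1}$$

Our standing assumptions are those of Anh [1]:

- each $U_i:\mathcal H_0\to\mathcal H_0$ and each $V_j:\mathcal H_j\to\mathcal H_j$ is demiclosed and strongly quasi-nonexpansive with a positive constant, and $\rho>0$ is the least of these constants;
- each $A_j:\mathcal H_0\to\mathcal H_j$ is a nonzero bounded linear operator between Hilbert spaces, and $\Gamma\ne\emptyset$;
- $F:\mathcal H_0\to\mathcal H_0$ is $\eta$-strongly monotone and $l$-Lipschitz continuous, with $l\ge\eta>0$.

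The operator $F$ selects one solution through the variational inequality

$$p_*\in\Gamma,\qquad\langle Fp_*,p_*-p\rangle\le0\quad\forall p\in\Gamma.\tag{2}$$

Split problems for fixed point sets go back to Censor and Segal [11]. For a single linear operator, Cegielski and Al-Musallam [7] obtained strong convergence under bounded regularity assumptions, combining extrapolated Landweber-type operators with the hybrid steepest descent method of Yamada [20]. Anh [1, Theorem 3.1] treated four block-iterative schemes for (1) without such assumptions. That proof handles averages and products of operators separately and bounds the iterates by means of a contraction lemma from [20]. It then distinguishes whether $\|x^k-p_*\|$ is eventually monotone or not, using lemmas of Xu [19] and Maingé [15].

There is also a general route to results of this kind. Aoyama and Kohsaka [2] and Cegielski [5] proved strong convergence theorems for sequences of quasi-nonexpansive operators with a joint demiclosedness property. To apply them, one shows that their hypotheses survive Landweber transforms, averages and products; see Cegielski, Reich and Zalas [8, 9].

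The shortest arguments known to us for related iterations first bound the iterates and then invoke a lemma on real sequences, whose hypothesis is checked along subsequences. Such lemmas are due to Saejung and Yotkaew [17] and to He and Yang [13]; see also [14, Theorem 2.3] and [3, Lemma 3.1]. Closest to our argument is Sulaver [18, Lemmas 2.1 and 2.2, Theorem 4.1], on a viscosity iteration with one Landweber step. There the monotone/non-monotone alternative is already avoided: once the orbit is known to be bounded, the descent term absorbs the error term along it, up to an arbitrarily small constant.

In this paper we carry out the absorption on the whole space, before any orbit is considered, and we keep the quadratic term supplied by strong monotonicity (Lemma 3.2). For every $\varepsilon>0$ and all large $k$, expanding one square then gives

$$\|x^{k+1}-p_*\|^2-\varepsilon\le(1-\eta\alpha_k)\big(\|x^k-p_*\|^2-\varepsilon\big),\qquad\sum_k\alpha_k=\infty,$$

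and the theorem follows. The preliminary bound and the lemma on real sequences both disappear, and no subsequence of the iterates is ever taken. We also regard the four schemes as chains of a single kind of step, so no preservation theorem is needed. The form of Lemma 3.2 and its proof are modelled on Ehrling's lemma [12] and its usual proof by contradiction. The estimates in Lemmas 2.1 and 3.1 are of a standard kind (compare [6] and [10, Propositions 4.5 and 4.6]), and we prove them in full.

Section 2 contains the definitions and the Landweber estimate. Section 3 states the schemes and proves the theorem. Section 4 records the application to level sets.

## 2 Preliminaries and a useful lemma

An operator $T$ on a Hilbert space is:

- *$\rho$-strongly quasi-nonexpansive* ($\rho$-SQNE) if $\mathrm{Fix}(T)\neq\emptyset$ and $\|Tx-p\|^2\le\|x-p\|^2-\rho\|Tx-x\|^2$ for all $x$ and all $p\in\mathrm{Fix}(T)$;
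- *demiclosed* if $z_n\rightharpoonup z$ and $\|Tz_n-z_n\|\to0$ imply $Tz=z$, where $\rightharpoonup$ denotes weak convergence.

The assumptions on $F$ mean that $\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2$ and $\|Fx-Fy\|\le l\|x-y\|$ for all $x,y$.

It is classical that (2) has exactly one solution. Indeed, the fixed point set of an SQNE operator $T$ equals $\bigcap_x\{p:\|Tx-p\|\le\|x-p\|\}$, which is closed and convex. Hence so is $\Gamma$. The solutions of (2) are the fixed points of the contraction $P_\Gamma(I-\eta l^{-2}F)$, where $P_\Gamma$ is the metric projection.

To treat all constraints alike, put $m=q+r$ and

$$\mathcal H_{q+i}=\mathcal H_0,\qquad A_{q+i}=I,\qquad V_{q+i}=U_i\qquad(i\in\mathcal N).$$

For $1\le j\le m$ let $R_j=(V_j-I)A_j$, so that $\Gamma$ is the set of common zeros of $R_1,\dots,R_m$. The *extrapolated Landweber-type operator*, written $\mathcal L_{\sigma_j}\{V_j\}$ in [1], is

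$$T_ju=u+\frac{\sigma_j(u)}{\|A_j\|^2}A_j^*R_ju,\qquad1\le\sigma_j(u)\le\tau_j(u),\tag{3}$$

where

$$\tau_j(u)=\frac{\|A_j\|^2\|R_ju\|^2}{\|A_j^*R_ju\|^2}\ \text{ if }R_ju\ne0,\qquad\tau_j(u)=1\ \text{ otherwise}.\tag{4}$$

Inequality (6) below shows that the denominator is nonzero when $R_ju\ne0$. The function $\sigma_j$ may change from one use of $T_j$ to the next. Since $\tau_{q+i}\equiv1$, we have $T_{q+i}=U_i$.

**Lemma 2.1** *For $u\in\mathcal H_0$, $p\in\Gamma$ and $1\le j\le m$,*

$$\|u-p\|^2-\|T_ju-p\|^2\ge\rho\max\Big\{\|T_ju-u\|^2,\ \frac{\|R_ju\|^2}{\|A_j\|^2}\Big\}.\tag{5}$$

**Proof** Put $v=R_ju$ and $\lambda=\sigma_j(u)/\|A_j\|^2$, so that $T_ju=u+\lambda A_j^*v$. Expanding the SQNE inequality $\|A_j(u-p)+v\|^2\le\|A_j(u-p)\|^2-\rho\|v\|^2$ gives

$$2\langle A_j^*v,u-p\rangle\le-(1+\rho)\|v\|^2.\tag{6}$$

Both entries of the maximum in (5) are at most $\lambda\|v\|^2$, the first because $\sigma_j\le\tau_j$ and the second because $\sigma_j\ge1$. The claim now follows from

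$$\|u-p\|^2-\|T_ju-p\|^2=-2\lambda\langle A_j^*v,u-p\rangle-\|T_ju-u\|^2\ge\rho\lambda\|v\|^2.\qquad\square$$

## 3 Main results

We begin with the schemes of [1]. Fix an integer $s\ge1$, numbers $\theta\in(0,1]$ and $\xi\in(0,1/2]$, and a sequence $\{t_k\}\subset(0,1)$ with $t_k\to0$ and $\sum_kt_k=\infty$.

**Block-iterative schemes.** Start from distinct points $x^{-1},x^0\in\mathcal H_0$. For $k=0,1,\dots$ do the following.

1. Choose nonempty ordered subsets $\mathcal N_1^k,\dots,\mathcal N_s^k$ of $\mathcal N$ that cover $\mathcal N$, and likewise $\mathcal M_1^k,\dots,\mathcal M_s^k$ for $\mathcal M$. Let $U_t^k$ be either the ordered product of the $U_i$, $i\in\mathcal N_t^k$, or a convex combination of them with all weights at least $\theta$. Form $V_t^k$ in either of these two ways from the $T_j$, $j\in\mathcal M_t^k$.

2. Compute
$$x^{k,0}=x^k,\qquad x^{k,t}=U_t^kV_t^kx^{k,t-1}\quad(t=1,\dots,s).\tag{7}$$

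3. Choose $\xi_k\in[\xi,1-\xi]$ and put
$$x^{k+1}=(1-\xi_k)(I-t_k\mu_kF)x^k+\xi_kx^{k,s},\tag{8}$$
where $\mu_k=\mu_{k-1}$ if $x^k=x^{k-1}$, and otherwise
$$\mu_k=\frac{\langle Fx^k-Fx^{k-1},x^k-x^{k-1}\rangle}{\|Fx^k-Fx^{k-1}\|^2}.$$

In [1] the computation stops if $x^{k,s}=x^k$, and the convergence theorem concerns the runs that do not stop. We omit this test, which only enlarges the class of infinite sequences covered. Remark 1 deals with the test itself.

For $h=x^k-x^{k-1}$ and $g=Fx^k-Fx^{k-1}$ we have $\eta\|h\|\le\|g\|\le l\|h\|$. Hence $\eta\|g\|^2/l^2\le\eta\|h\|^2\le\langle g,h\rangle\le\|g\|^2/\eta$, and so

$$\eta/l^2\le\mu_k\le1/\eta\qquad\text{for all }k.\tag{9}$$

By a *step* we mean a move

$$u\longmapsto u^+=\sum_{j\in J}w_jT_ju,\qquad J\subseteq\{1,\dots,m\},\quad w_j\ge\theta,\quad\sum_{j\in J}w_j=1.$$

A *sweep from $x$ to $y$* is a chain of at most $sm$ steps, leading from $x$ to $y$, whose sets $J$ cover $\{1,\dots,m\}$. This description is in the spirit of the modular procedure of Reich and Zalas [16]. A convex combination is one step, and a product is a chain of steps with one-element sets $J$. Thus, in every scheme, (7) is a sweep from $x^k$ to $x^{k,s}$.

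**Lemma 3.1** *For a sweep from $x$ to $y$, put $\delta=\|x-p_*\|^2-\|y-p_*\|^2$. Then $\delta\ge0$, and for each $j\in\{1,\dots,m\}$ there is a point $u_j$ with*

$$\|u_j-x\|\le sm\sqrt{\delta/\rho},\qquad\|R_ju_j\|\le\|A_j\|\sqrt{\delta/(\rho\theta)}.\tag{10}$$

**Proof** By convexity of $\|\cdot\|^2$ and Lemma 2.1, each step satisfies

$$\|u-p_*\|^2-\|u^+-p_*\|^2\ge\rho\sum_{j\in J}w_j\max\Big\{\|T_ju-u\|^2,\ \frac{\|R_ju\|^2}{\|A_j\|^2}\Big\}.$$

The left-hand sides are nonnegative and add up to $\delta$, so each is at most $\delta$. Therefore $\|u^+-u\|^2\le\sum_{j\in J}w_j\|T_ju-u\|^2\le\delta/\rho$, and $\|R_ju\|^2\le\|A_j\|^2\delta/(\rho\theta)$ for $j\in J$. Take for $u_j$ the initial point of a step with $j\in J$. $\square$

**Lemma 3.2** *For every $\varepsilon>0$ there is an integer $n\ge1$ such that every sweep, from any point $x\in\mathcal H_0$, satisfies*

$$2\langle Fx,p_*-x\rangle+\frac1n\|Fx\|^2-n\delta\le\eta\big(\varepsilon-\|x-p_*\|^2\big),\tag{11}$$

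*where $\delta$ is as in Lemma 3.1.*

**Proof** Suppose that, for each $n$, (11) fails for some sweep with initial point $z_n$ and with $\delta=\delta_n$. Put $b_n=\|z_n-p_*\|$. The assumptions on $F$ give

$$\langle Fz_n,p_*-z_n\rangle\le\langle Fp_*,p_*-z_n\rangle-\eta b_n^2,\qquad\|Fz_n\|^2\le2\|Fp_*\|^2+2l^2b_n^2.$$

So, for $n\ge4l^2/\eta$, the failure of (11) implies

$$\eta\varepsilon+\frac\eta2b_n^2+n\delta_n<2\langle Fp_*,p_*-z_n\rangle+\frac2n\|Fp_*\|^2.\tag{12}$$

The terms on the left are nonnegative, and the right-hand side is at most $2\|Fp_*\|b_n+2\|Fp_*\|^2$. Hence $\{b_n\}$ is bounded, and then so is $\{n\delta_n\}$. Thus $\delta_n\to0$ and, along a subsequence, $z_n\rightharpoonup z$.

Fix $j$. By (10) there are points $u_{j,n}$ with $\|u_{j,n}-z_n\|\to0$ and $\|(V_j-I)A_ju_{j,n}\|\to0$. Along the subsequence $A_ju_{j,n}\rightharpoonup A_jz$, so demiclosedness gives $A_jz\in\mathrm{Fix}(V_j)$. As $j$ was arbitrary, $z\in\Gamma$. Now (12) and (2) yield $\eta\varepsilon\le2\langle Fp_*,p_*-z\rangle\le0$, a contradiction. $\square$

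We can now prove the theorem of [1].

**Theorem 3.1** *Under the standing assumptions of Section 1, every sequence $\{x^k\}$ produced by the block-iterative schemes converges in norm to the solution $p_*$ of (2).*

**Proof** Put

$$a_k=\|x^k-p_*\|^2,\qquad\delta_k=a_k-\|x^{k,s}-p_*\|^2\ge0,\qquad\gamma_k=t_k\mu_k,\qquad\alpha_k=(1-\xi_k)\gamma_k.$$

By (9), $ct_k\le\eta\alpha_k<1$ with $c=\xi\eta^2/l^2$. Given $\varepsilon>0$, take $n$ from Lemma 3.2 and choose $K$ so that $t_k\le\eta\xi/n$ for all $k\ge K$. For these $k$ we have $\gamma_k\le1/n$ and $n\alpha_k\le\xi_k$. By (8), convexity of $\|\cdot\|^2$ and (11),

$$\begin{aligned}
a_{k+1}&\le(1-\xi_k)\|x^k-p_*-\gamma_kFx^k\|^2+\xi_k(a_k-\delta_k)\\
&=a_k+\alpha_k\big[2\langle Fx^k,p_*-x^k\rangle+\gamma_k\|Fx^k\|^2\big]-\xi_k\delta_k\\
&\le a_k+\eta\alpha_k(\varepsilon-a_k).
\end{aligned}$$

In other words,

$$a_{k+1}-\varepsilon\le(1-\eta\alpha_k)(a_k-\varepsilon)\qquad(k\ge K).\tag{13}$$

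Iterating, and using $0<1-\eta\alpha_i\le e^{-ct_i}$, we get

$$a_k\le\varepsilon+a_K\exp\Big(-c\sum_{i=K}^{k-1}t_i\Big)\qquad(k\ge K).\tag{14}$$

Since $\sum_it_i=\infty$, it follows that $\limsup_ka_k\le\varepsilon$. As $\varepsilon$ was arbitrary, $a_k\to0$. $\square$

**Remarks**

1. The stopping criterion of [1] follows at once. If $x^{k,s}=x^k$, then $\delta=0$ in (10), so $u_j=x^k$ and $R_jx^k=0$ for all $j$, that is, $x^k\in\Gamma$. Conversely, every step fixes the points of $\Gamma$. A run that stops therefore ends in $\Gamma$. It need not end at $p_*$, as any starting point $x^0\in\Gamma\setminus\{p_*\}$ shows.

2. Fix the data of (1), $F$, $s$, $\theta$, $\xi$ and $\{t_k\}$. Then $K$ in (14) depends only on $\varepsilon$. Moreover, (8), (9) and $\delta_k\ge0$ give
$$\|x^{k+1}-p_*\|\le(1+l/\eta)\|x^k-p_*\|+\|Fp_*\|/\eta,$$
which bounds $a_K$ in terms of $a_0$ and $K$. So the convergence is uniform over $x^0$ in a bounded set and over all admissible choices of $x^{-1}$, blocks, weights, extrapolation functions and $\xi_k$. Lemma 3.2 gives no value for $n$, so (14) is not an explicit rate.

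3. The two modifications in [1, Remark 3] have the form $x^{k+1}=(1-\xi_k)x^k+\xi_k(I-\gamma_kF)x^{k,s}$, with $\xi_k\in[\xi,1]$, $0<\gamma_k\to0$ and $\sum_k\gamma_k=\infty$. They also converge to $p_*$. The first bound in (10) holds equally for $\|u_j-y\|$, so the proof of Lemma 3.2 gives (11) with $y$ in place of $x$ and the same $\delta$. Once $\gamma_k(n+\eta)\le1$, this yields
$$\|(I-\gamma_kF)x^{k,s}-p_*\|^2\le a_k-\delta_k+\gamma_k\big[n\delta_k+\eta(\varepsilon-a_k+\delta_k)\big]\le a_k+\eta\gamma_k(\varepsilon-a_k).$$
By convexity, (13) holds for large $k$ with $\alpha_k=\xi_k\gamma_k$.

4. We apply demiclosedness at the points $u_j$ where the operators are evaluated. This avoids transferring small residuals to the nearby point $x^k$, as is done to reach [1, (27)]. Such a transfer is not valid for general demiclosed SQNE operators. On $\ell^2$ with its standard basis, let $Ue_n=(1-1/n)e_n$, and let $Ux=0$ at all other points. Then $U$ is 1-SQNE with $\mathrm{Fix}(U)=\{0\}$. It is demiclosed, since $\|Uz_n-z_n\|\to0$ forces $z_n\rightharpoonup0$. Yet $\|Ux-x\|$ equals $1/n$ at $x=e_n$ and exceeds $1$ at $x=(1+1/n)e_n$.

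## 4 An application to problems given by level sets

The application in [1, Section 4] carries over unchanged. Let $\varphi_i:\mathcal H_0\to\mathbb R$ and $\psi_j:\mathcal H_j\to\mathbb R$ be convex and Lipschitz continuous on bounded sets, and suppose that

$$\Gamma=\{p\in\mathcal H_0:\ \varphi_i(p)\le0\ \ \forall i\in\mathcal N,\quad\psi_j(A_jp)\le0\ \ \forall j\in\mathcal M\}$$

is nonempty. For any one of these functions $f$, select subgradients $g(x)\in\partial f(x)$. The subgradient projection is $P_fx=x-f(x)g(x)/\|g(x)\|^2$ if $f(x)>0$, and $P_fx=x$ otherwise.

By [4, Corollary 4.2.6 and Theorem 4.2.7], $P_f$ is 1-SQNE and demiclosed, and $\mathrm{Fix}(P_f)=\{x:f(x)\le0\}$. Theorem 3.1 therefore applies with $U_i=P_{\varphi_i}$ and $V_j=P_{\psi_j}$. For $F=I$, the iterates converge strongly to the point of least norm in $\Gamma$.

## 5 Conclusion

We have proved the strong convergence theorem of [1] under its original assumptions, for all the schemes at once. The convergence argument uses weak compactness and demiclosedness a single time, to obtain inequality (11), which does not involve the iterates. What remains is the linear recursion (13).
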